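# Near-Linear-Time Algorithms for Adaptive Submodular Maximization and Cover

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear-time policies for adaptive submodular maximization are linear in the number of exact conditional expectations they evaluate. In viral marketing one such evaluation is #P-hard, and the best published running times are quadratic in the worst case. In this paper, we give policies that never estimate a marginal utility. They use only random sets of items whose inclusion probabilities reflect the marginal utilities, and an average item appears in logarithmically many of these sets over the whole run. For the independent cascade model with full-adoption feedback, on a network with $n$ vertices and $m$ arcs, we obtain two results. Adaptive influence maximization has a $(1-1/\mathrm e-\epsilon)$-approximation in $O(\epsilon^{-2}(m+n)\log n)$ expected time for every seed budget. Adaptive seed minimization with target $Q$ has a $((1+\epsilon)\ln Q+O_\epsilon(1))$-approximation in $O(\epsilon^{-3}(m+n)\log n)$ expected time. Both ratios are measured against the best adaptive policy, and their leading constants are optimal unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

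## 1. Introduction

Adaptive submodularity (Golovin and Krause 2011) explains why greedy policies work well when items are selected one at a time and each selection reveals new information. Under a cardinality constraint $k$, the adaptive greedy policy has ratio $1-1/\mathrm e$ and evaluates $O(nk)$ conditional expected marginal utilities. Building on Mirzasoleiman et al. (2015), S. Tang (2020) lowers this count to $O(n\log\frac1\epsilon)$ at a loss of $\epsilon$ in the ratio. That paper also introduces fully adaptive submodular functions. For the dual problem of reaching an integer utility $Q$ at minimum expected cost, Al-Thani et al. (2022) prove that the greedy policy has ratio $4(1+\ln Q)$. An earlier logarithmic bound for unit costs is due to Esfandiari et al. (2021).

A linear number of evaluations does not give a linear running time. In viral marketing, a marginal utility is #P-hard to compute (Chen et al. 2010), and even one simulated cascade may traverse the whole network. The fastest published adaptive policies therefore use reverse influence sampling (Borgs et al. 2014), and they draw a new collection of samples for every seed. This brings back the dependence on the number of selections that S. Tang (2020) set out to remove. We show that it can be removed from the actual running time.

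| Problem | Source | Ratio | Expected time |
|---|---|---|---|
| Adaptive influence maximization | Huang et al. (2020) | $1-1/\mathrm e-\epsilon$ | $O(k\,\epsilon^{-2}(m+n)\log\frac n\epsilon)$ |
| | Theorem 3 | $1-1/\mathrm e-\epsilon$ | $O(\epsilon^{-2}(m+n)\log n)$ |
| Adaptive seed minimization | J. Tang et al. (2019) | $\frac{(1+\ln Q)^2}{(1-1/\mathrm e)(1-\epsilon)}$ | $O(Q\,\epsilon^{-2}(m+n)\log n)$ |
| | Theorem 3 | $(1+\epsilon)\ln Q+O(\frac1\epsilon\log\frac2\epsilon)$ | $O(\epsilon^{-3}(m+n)\log n)$ |

To our knowledge, these are the first near-linear-time policies with such ratios for either problem. Our bound for a whole campaign of $k$ seeds matches the standard bound for choosing a single seed. Both results follow from general theorems on adaptive submodular functions (Theorems 1 and 2).

Our policies keep one weight per item. Every sampled set multiplies the weights of its members, and items are selected in proportion to their weights. The weights carry over from one selection to the next, although the posterior has changed. This works because the optimal policy's set is fixed once the realization is fixed, so a single regret bound serves all rounds. The same regret bound controls the running time: large samples force the policy to gain utility, and it cannot gain more than the optimum.

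The update is the multiplicative weights rule (Freund and Schapire 1997). Streeter and Golovin (2008) use one such learner per selection in online submodular maximization. The closest precedent for sharing one learner among all selections is the learn-or-cover algorithm of Gupta et al. (2021) for random-order set cover. Our cover analysis compares with truncations of the optimal policy, an idea from Im et al. (2016) and Al-Thani et al. (2022).

*Remark:* Seddighin (2026) and Zhang (2026) recently removed the factor $k$ from *non-adaptive* influence maximization. This does not settle the adaptive problem, since the best fixed seed set can earn less than $0.39$ of the adaptive optimum (de Azevedo and Hennebelle 2026). Another possible route is to select in polylogarithmically many batches (Esfandiari et al. 2021) and build new estimates for each batch, as Spaeh et al. (2026) do in a non-adaptive setting. That route multiplies the estimation cost by the number of batches, whereas our policies pay it once.

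## 2. Preliminaries

We write $[t]=\{1,\dots,t\}$ and assume $n\ge2$ and $\epsilon\in(0,1)$.

### 2.1. Items and States

The ground set $E$ has $n$ items. A realization $\phi$ assigns each item a state from a finite set, and the true realization $\Phi$ is drawn from a known prior. Selecting an item reveals its state and cannot be undone. A partial realization $\psi$ records the states of the items in $\mathrm{dom}(\psi)$. We write $\Phi\sim\psi$ if $\Phi$ agrees with $\psi$, and $\psi\subseteq\psi'$ if $\psi'$ extends $\psi$. Only partial realizations of positive probability are considered. The utility $f(S,\phi)$ is nonnegative, with $f(\emptyset,\phi)=0$.

### 2.2. Policies and Problem Formulation

A policy $\pi$ chooses each item from its earlier observations and its own randomness. It selects the set $E(\pi,\Phi)$ and earns $f_{avg}(\pi)=\mathbb E[f(E(\pi,\Phi),\Phi)]$. Let $\Omega(V,a)$ contain the policies that select at most $a$ items, all from $V$.

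The *maximization problem* with budget $k\in[n]$ has optimum $\mathrm{OPT}=\max_{\pi\in\Omega(E,k)}f_{avg}(\pi)$, which we assume is positive. The *cover problem* asks for a policy that always reaches utility $Q$ and selects as few items as possible in expectation. In each problem, $\pi^{opt}$ denotes a deterministic optimal policy.

### 2.3. Adaptive Submodularity and Fully Adaptive Submodularity

Define
$$\Delta(\pi\mid\psi)=\mathbb E\big[f(\mathrm{dom}(\psi)\cup E(\pi,\Phi),\Phi)-f(\mathrm{dom}(\psi),\Phi)\mid\Phi\sim\psi\big].$$
Let $\Delta(e\mid\psi)$ be this quantity for the policy that selects only $e$. It is zero when $e\in\mathrm{dom}(\psi)$.

**Definition 1** (Golovin and Krause 2011). We call $f$ *adaptive monotone* if $\Delta(e\mid\psi)\ge0$ always. We call it *adaptive submodular* if $\Delta(e\mid\psi)\ge\Delta(e\mid\psi')$ whenever $\psi\subseteq\psi'$.

**Definition 2** (S. Tang 2020). We call $f$ *fully adaptive submodular* if, for every $V\subseteq E$ and $a\in[|V|]$, the value $\max_{\pi\in\Omega(V,a)}\Delta(\pi\mid\psi)$ does not increase when $\psi$ is extended.

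The next lemma is standard (Golovin and Krause 2011). The Appendix recalls its proof.

**Lemma 1.** *Let $f$ be adaptive submodular and adaptive monotone, and let $\pi$ be deterministic.*

*(a) For every $\psi$, $\ \Delta(\pi\mid\psi)\le\mathbb E\big[\sum_{e\in E(\pi,\Phi)}\Delta(e\mid\psi)\mid\Phi\sim\psi\big]$.*

*(b) If $\psi$ is the final observation of a policy $\pi'$, then $\mathbb E\big[\sum_{e\in E(\pi,\Phi)}\Delta(e\mid\psi)\big]\ge f_{avg}(\pi)-f_{avg}(\pi')$.*

### 2.4. Samples and Weights

A *sampler* takes the current partial realization $\psi$ and returns a random set $R\subseteq E$, using fresh randomness. Sections 3 and 4 prescribe the probabilities $\Pr[e\in R]$. Correlations within $R$ may be arbitrary.

Each item has a known processing cost $c_e\ge1$, and $C=\sum_ec_e$. The *volume* of a sample is $\sum_{e\in R}c_e$. In Section 5, the volume will measure the time needed to produce the sample.

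The *history* of a run consists of its observations, samples and random choices so far. Given a history with observation $\psi$, the realization $\Phi$ follows the prior conditioned on $\psi$, and the next sample is independent of $\Phi$.

Both of our policies use a learning rate $\eta\in(0,1]$ and weights $w_e$ with total $W$. The initial weights are
$$q_e=\frac1{2n}+\frac{c_e}{2C},$$
which sum to one. Items are proposed by Algorithm 1. We call $y_i\in[0,1]$ the *score* of the sample $R_i$.

> **Algorithm 1** $\mathrm{Propose}(t)$
> 1. For $i=1,\dots,t$:
>    - set $x_i(e)\leftarrow w_e/W$ for all $e$ (implicitly);
>    - draw a sample $R_i$ and set $y_i\leftarrow\sum_{e\in R_i}x_i(e)$;
>    - set $w_e\leftarrow(1+\eta)w_e$ for each $e\in R_i$.
> 2. Return an item drawn from the distribution $\frac1t\sum_{i=1}^tx_i$.

The following bounds hold for every sequence of samples. Their proof is in the Appendix.

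**Lemma 2.** *Start from $w=q$ and process any sequence of samples. Let $Y$ be their total score, $N_e$ the number of them that contain $e$, and $W$ the final total weight. Then:*

*(a) $\ln W\le\eta Y$.*

*(b) For every nonempty $S\subseteq E$, $\ \frac{\ln(1+\eta)}{|S|}\sum_{e\in S}N_e\le\ln W+\ln\frac{2n}{|S|}$.*

*(c) The total volume $\sum_ec_eN_e$ is at most $3CY$.*

We also need three identities for one call of Propose. Let $\mathcal H$ be the history before the call and $\hat e$ the returned item. Put $\rho_e=\Pr[e\in R_i\mid\mathcal H]$ and $\bar y_i=\sum_ex_i(e)\rho_e$. Since $x_i$ is fixed before $R_i$ is drawn,
$$\mathbb E[y_i\mid\mathcal H,R_1,\dots,R_{i-1}]=\bar y_i,\qquad \mathbb E[\rho_{\hat e}\mid\mathcal H,R_1,\dots,R_t]=\frac1t\sum_{i=1}^t\bar y_i.\tag{1}$$
Since the samples are independent of $\Phi$ given $\mathcal H$, every set $S$ determined by $\Phi$ satisfies
$$\mathbb E\Big[\sum_{i=1}^t|R_i\cap S|\ \Big|\ \mathcal H,\Phi\Big]=t\sum_{e\in S}\rho_e.\tag{2}$$

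## 3. Adaptive Reweighting Policy

We begin with the maximization problem. In this section $f\le M$ for a known $M$, and $\Lambda=\ln(2n/k)$. We assume a *marginal sampler*, meaning that
$$\Pr[e\in R]=\Delta(e\mid\psi)/M\qquad\text{for all }e\in E.$$

### 3.1. The Policy with a Given Sampling Rate

The policy *Adaptive Reweighting*, denoted $\pi^{ar}(\theta,\eta)$, has a sampling rate $\theta\ge1$. Round $r$ draws $\theta_r=\lceil\theta a_r\rceil$ samples, where
$$a_r=(1-1/k)^{k-r}\in[1/\mathrm e,1],\qquad a_k=1.$$
These are the multipliers in the classical greedy analysis (Nemhauser et al. 1978). That analysis needs only one weighted sum of the per-round inequalities. We sample in these proportions so that the regret bound yields exactly this sum.

> **Algorithm 2** Adaptive Reweighting $\pi^{ar}(\theta,\eta)$
> 1. Set $w\leftarrow q$.
> 2. For $r=1,\dots,k$: let $e_r\leftarrow\mathrm{Propose}(\theta_r)$, select $e_r$, and observe its state.

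If $e_r$ was selected earlier, the selection has no effect. Let $\psi_r$ be the observation after $r$ rounds, $F_r$ the expected utility at that point, and $Y$ the total score of the run. Note that $0=F_0\le F_1\le\dots\le F_k\le\mathrm{OPT}$.

**Lemma 3.** *If $f$ is adaptive submodular and adaptive monotone, then*
$$M\,\mathbb E[Y]=\sum_{r=1}^k\theta_r(F_r-F_{r-1}),\tag{3}$$
$$M\,\mathbb E[Y]\ge\frac{\ln(1+\eta)}{\eta}\sum_{r=1}^k\frac{\theta_r}{k}(\mathrm{OPT}-F_{r-1})-\frac{M\Lambda}{\eta},\tag{4}$$
$$F_k\ge\Big(1-\frac1{\mathrm e}-\frac\eta2-\frac1\theta\Big)\mathrm{OPT}-\frac{M\Lambda}{\eta\theta}.\tag{5}$$
*The expected total volume is at most $3C\lceil\theta\rceil\,\mathrm{OPT}/M$.*

*Proof:* By (1), the expected score of round $r$ is
$$\theta_r\,\mathbb E[\Delta(e_r\mid\psi_{r-1})]/M=\theta_r(F_r-F_{r-1})/M.$$
This proves (3). The volume bound follows from (3) and Lemma 2(c).

Extend $E(\pi^{opt},\Phi)$ by a fixed rule to a set $S^*$ of exactly $k$ items. Lemma 2 holds for all sets simultaneously, so
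$$\eta Y\ge\frac{\ln(1+\eta)}k\sum_{e\in S^*}N_e-\Lambda.$$
By (2) and Lemma 1(b),
$$\mathbb E\Big[\sum_{e\in S^*}N_e\Big]=\sum_r\frac{\theta_r}M\,\mathbb E\Big[\sum_{e\in S^*}\Delta(e\mid\psi_{r-1})\Big]\ge\sum_r\frac{\theta_r}M(\mathrm{OPT}-F_{r-1}).$$
This proves (4).

Now combine (3) and (4), using $\theta a_r\le\theta_r\le\theta a_r+1$ and $\ln(1+\eta)/\eta\ge1-\eta/2$. After division by $\theta$,
$$\sum_ra_r(F_r-F_{r-1})+\frac{\mathrm{OPT}}\theta\ge\Big(1-\frac\eta2\Big)\sum_r\frac{a_r}k(\mathrm{OPT}-F_{r-1})-\frac{M\Lambda}{\eta\theta}.$$
The sum on the right is at most $\mathrm{OPT}$. Hence
$$\sum_ra_r\Big(F_r-\big(1-\tfrac1k\big)F_{r-1}\Big)\ge\Big(\sum_r\frac{a_r}k-\frac\eta2-\frac1\theta\Big)\mathrm{OPT}-\frac{M\Lambda}{\eta\theta}.$$
The left side telescopes to $F_k$, and $\sum_ra_r/k=1-(1-1/k)^k\ge1-1/\mathrm e$. This proves (5). $\square$

*Remark:* Suppose $\mathrm{OPT}$ is known within a constant factor. Taking $\eta=\epsilon/2$ and $\theta=\Theta(M\Lambda/(\epsilon^2\mathrm{OPT}))$ then gives ratio $1-1/\mathrm e-\epsilon$ with expected volume $O(C\Lambda/\epsilon^2)$. This holds for every adaptive monotone, adaptive submodular function.

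### 3.2. Calibrated Adaptive Reweighting Policy

S. Tang (2020) points out that irrevocable selections prevent a policy from trying several guesses of $\mathrm{OPT}$. We try the guesses on realizations simulated from the prior, in a doubling search like that of Y. Tang et al. (2014). Fully adaptive submodularity ensures that a constant number of simulations per guess is enough.

For an integer $s\ge1$, a *trial at rate $s$* runs $\pi^{ar}(s,1)$ on a newly simulated realization. The trial *succeeds* if its total score is at least $\Lambda$. Put
$$z(s)=\frac{s\cdot\mathrm{OPT}}{M\Lambda}.$$

**Lemma 4.** *Let $f$ be fully adaptive submodular and adaptive monotone. A trial at rate $s$ succeeds with probability at most $z(s)$. If $z(s)\ge32$, it succeeds with probability at least $1/320$.*

*Proof:* Taking $V=\{e\}$ in Definition 2 shows that $f$ is adaptive submodular, so Lemma 3 applies. Write $z=z(s)$, and note that $s/\mathrm e\le\theta_r\le s$. By (3), $\mathbb E[Y]\le\Lambda z$. Markov's inequality gives the first claim.

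Suppose $z\ge32$. Since $(\ln2)/\mathrm e>1/4$, relations (3) and (4) give
$$\mathbb E[Y]\ge\frac{sF_k}{4M},\qquad\mathbb E[Y]\ge\frac{s(\mathrm{OPT}-F_k)}{4M}-\Lambda.$$
Adding them yields $\mathbb E[Y]\ge\Lambda z/16\ge2\Lambda$.

To bound the second moment, condition on the history through some sample of round $r$. We bound the expected score still to come in two parts.

- The rest of round $r$ contributes at most $s\max_e\Delta(e\mid\psi_{r-1})/M\le\Lambda z$, because $\Delta(e\mid\psi_{r-1})\le\Delta(e\mid\emptyset)\le\mathrm{OPT}$.
- Given the history at the end of round $r$, the later rounds form a randomized policy $\pi'\in\Omega(E,k)$. By (1), they contribute at most $s\Delta(\pi'\mid\psi_r)/M$. Definition 2 gives $\Delta(\pi'\mid\psi_r)\le\mathrm{OPT}$, so this is also at most $\Lambda z$.

Number the scores of the whole run consecutively. They lie in $[0,1]$, so $Y^2\le Y+2\sum_iy_i\sum_{j>i}y_j$. Therefore
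$$\mathbb E[Y^2]\le(1+4\Lambda z)\,\mathbb E[Y]\le5\Lambda z\,\mathbb E[Y].$$
The Paley–Zygmund inequality now gives
$$\Pr[Y\ge\Lambda]\ge\Pr\big[Y\ge\tfrac12\mathbb E[Y]\big]\ge\frac{\mathbb E[Y]^2}{4\,\mathbb E[Y^2]}\ge\frac{\mathbb E[Y]}{20\Lambda z}\ge\frac1{320}.\qquad\square$$

Algorithm 3 is the complete policy. We have not optimized its constants.

> **Algorithm 3** Calibrated Adaptive Reweighting $\pi^{car}$
> 1. Set $b=700$. For $s=1,2,4,\dots$, run two groups of $b$ independent trials at rate $s$. Stop at the first rate $\hat s$ at which each group contains a success.
> 2. Run $\pi^{ar}(12b\hat s/\epsilon^2,\ \epsilon/2)$ on the true realization.

**Theorem 1.** *If $f$ is fully adaptive submodular and adaptive monotone, then*
$$f_{avg}(\pi^{car})\ge(1-1/\mathrm e-\epsilon)\,\mathrm{OPT}.$$
*In expectation, and including the trials, the policy uses total volume $O(\epsilon^{-2}C\Lambda)$, draws $O(\epsilon^{-2}\Lambda kM/\mathrm{OPT})$ samples, and runs $O(\log(2+M\Lambda/\mathrm{OPT}))$ trials.*

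*Proof:* We first bound the work. Since $z(1)\le1/\ln2$, some rate $s^*$ in the sequence has $z(s^*)\in[32,64)$. By Lemma 4, at each rate $s\ge s^*$ the search continues with probability at most $2(1-1/320)^{700}<1/4$. So the rate $2^is^*$ is visited with probability at most $4^{-i}$. This gives the bound on the number of trials, and also
$$\mathbb E\Big[\sum_{s\text{ visited}}z(s)\Big]\le z(s^*)+\sum_{i\ge0}4^{-i}2^iz(s^*)\le192.\tag{6}$$
A trial at rate $s$ draws at most $ks=z(s)\Lambda kM/\mathrm{OPT}$ samples. By Lemma 3, its expected volume is at most $3C\Lambda z(s)$. Given $\hat s$, the true run obeys the same two bounds at $s=\hat s$, multiplied by $O(\epsilon^{-2})$. The claims on samples and volume follow from (6).

For the ratio, let $\hat z=z(\hat s)$. By Lemma 4, the search stops at rate $s$ with probability at most $(bz(s))^2$. Summing over powers of two,
$$\mathbb E[1/\hat z]\le b+\sum_{s:\,z(s)\le1/b}b^2z(s)\le3b.$$
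The trials are independent of $\Phi$, so (5) holds conditionally on $\hat s$. In (5), both $\eta/2$ and $1/\theta$ are at most $\epsilon/4$. The last term equals $\epsilon\,\mathrm{OPT}/(6b\hat z)$, whose expectation is at most $\epsilon\,\mathrm{OPT}/2$. $\square$

With exact marginal utilities, a constant number of evaluations per item suffices for fixed $\epsilon$ (S. Tang 2020). With samples, the factor $\log(n/k)$ is necessary. The proof is in the Appendix.

**Proposition 1.** *Let $c_e=1$ for all $e$. Suppose a policy accesses $f$ only through a marginal sampler and always achieves ratio $3/5$. Then on some deterministic additive instance its expected volume is at least $\frac n2\big(\frac15\ln\lfloor n/k\rfloor-\ln2\big)$.*

## 4. Restarted Adaptive Reweighting Policy

We turn to the cover problem, which needs neither simulation nor fully adaptive submodularity. We make the usual assumptions:

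- The utility of $\mathrm{dom}(\psi)$ is determined by $\psi$. It is an integer $f(\psi)\in\{0,\dots,Q\}$ known to the policy, where $Q\ge1$.
- The value $f(\psi)$ does not decrease when $\psi$ is extended, and it equals $Q$ when $\mathrm{dom}(\psi)=E$.

Call $u=Q-f(\psi)$ the *deficit*, and let $u(e)$ be the random deficit after also selecting $e$. Set $\delta=\epsilon/20$. We assume a *cover sampler*, meaning that whenever $u>0$,
$$(1-\delta)\,\delta\,\frac{\Delta(e\mid\psi)}u\ \le\ \Pr[e\in R]\ \le\ 1-\mathbb E\Big[\Big(\frac{u(e)}u\Big)^{\delta}\ \Big|\ \Phi\sim\psi\Big].\tag{7}$$
The choice $\Pr[e\in R]=\delta\Delta(e\mid\psi)/u$ satisfies (7), since $(1-t)^\delta\le1-\delta t$ on $[0,1]$. The slack in (7) will let us use a biased sampler in Section 5 without affecting the leading constant.

Define
$$L=\ln(2n),\qquad\eta=\delta,\qquad\theta=\Big\lceil\frac1\delta+\frac{L}{\delta^3(1+\delta\ln Q)}\Big\rceil.$$

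> **Algorithm 4** Restarted Adaptive Reweighting $\pi^{rar}$
> 1. Set $w\leftarrow q$. Throughout the run, reset $w\leftarrow q$ whenever processing a sample leaves $\ln W\ge L/\delta$.
> 2. While the deficit is positive: let $e\leftarrow\mathrm{Propose}(\theta)$. If $e$ was selected earlier, replace it by any unselected item. Select $e$ and observe its state.

Resets depend only on past samples, so (1) and (2) remain valid. Let $T\le n$ be the number of rounds. Let $\mathcal H_t$, $\psi_t$ and $u_t$ be the history, observation and deficit after round $t$. Write $Y_t$ for the score of round $t$, and $Y_{\ge j}=\sum_{t=j}^TY_t$.

The resets provide a regret bound on every part of the run.

**Lemma 5.** *Let $I$ be any sequence of consecutive samples, with total score $Y(I)$. Every item lies in at most $(1+\delta)^2Y(I)+5L/\delta^2$ samples of $I$.*

*Proof:* The resets divide the run into stages. Apply Lemma 2 to one stage with $S=\{e\}$. It gives
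$$N_e\ln(1+\delta)\le\ln W+L.$$
We use this with $\ln(1+\delta)\ge\delta/(1+\delta)$.

If the stage ends in a reset, then $L\le\delta\ln W$. By Lemma 2(a), $N_e$ is then at most $(1+\delta)^2$ times the score of the stage.

In every stage $\ln W\le L/\delta+\delta$. Hence $N_e\ln(1+\delta)\le2L/\delta$, and so $N_e\le2.5L/\delta^2$.

Use the second bound for the first and last stages that meet $I$, and the first bound for all stages between them. $\square$

Next we show that, from any point on, the score cannot grow much beyond $\theta(1+\delta\ln Q)$ before the run ends.

**Lemma 6.** *For every history $\mathcal H_{j-1}$ with $u_{j-1}>0$ and every $a\ge0$,*
$$\Pr\big[Y_{\ge j}>(\theta+1)(1+\delta\ln Q+a)\mid\mathcal H_{j-1}\big]\le\mathrm e^{-a}.$$

*Proof:* Let $\lambda=\ln(1+1/\theta)\ge1/(\theta+1)$. For $j-1\le t\le T$, define
$$Z_t=u_t^{\delta}\exp\Big(\lambda\sum_{\tau=j}^tY_\tau\Big),$$
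and keep $Z_t$ constant after $T$. We claim that $Z_t$ is a supermartingale.

Consider round $t$, and put $g=\frac1\theta\sum_{i=1}^\theta\bar y_i$. By convexity, $\mathrm e^{\lambda y}\le1+y/\theta$ on $[0,1]$. So (1) shows that $\mathrm e^{\lambda y_i-\bar y_i/\theta}$ has expectation at most one given the preceding history. Multiplying over the round,
$$\mathbb E[\mathrm e^{\lambda Y_t-g}\mid\mathcal H_{t-1}]\le1.$$
Given also the samples of the round, (1) and the upper bound in (7) yield
$$\mathbb E\big[(u_t/u_{t-1})^\delta\mid\mathcal H_{t-1},R_1,\dots,R_\theta\big]\le1-g\le\mathrm e^{-g}.$$
Replacing a previously selected item can only lower $u_t$, so it preserves this bound. The two displays prove the claim.

We have $Z_{j-1}\le Q^\delta$. By the maximal inequality for nonnegative supermartingales, $\sup_tZ_t\le Q^\delta\mathrm e^a$ with probability at least $1-\mathrm e^{-a}$. On that event, since $u_{T-1}\ge1$,
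$$\sum_{\tau=j}^{T-1}Y_\tau\le(\theta+1)(\delta\ln Q+a).$$
The last round adds at most $\theta$. $\square$

**Theorem 2.** *Let $f$ be adaptive submodular, and let $T^*$ be the number of items selected by an optimal cover policy. Then $\pi^{rar}$ always reaches utility $Q$, and*
$$\mathbb E[T]\le\Big((1+\epsilon)\ln Q+O\big(\tfrac1\epsilon\log\tfrac2\epsilon\big)\Big)\,\mathbb E[T^*].$$
*It draws $O(\epsilon^{-3}n\log n)$ samples, of expected total volume $O\big(C(\epsilon^{-3}\log n+\log Q)\big)$.*

*Proof:* There are at most $n\theta$ samples. Lemma 2(c), applied to each stage, bounds the volume by $3CY_{\ge1}$. Lemma 6 gives
$$\mathbb E[Y_{\ge1}]\le(\theta+1)(2+\delta\ln Q)=O(L/\delta^3+\ln Q).$$
This proves the bounds on the work.

For the ratio, let $o_1,\dots,o_{T^*}$ be the items selected by $\pi^{opt}$ under $\Phi$, in order. Let $N_t(e)$ count the samples of round $t$ that contain $e$.

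Fix a history $\mathcal H_{t-1}$ with $u_{t-1}>0$, and truncate $\pi^{opt}$ after $t$ items. On top of $\psi_{t-1}$, the truncated policy never loses utility, and it gains $u_{t-1}$ whenever $T^*\le t$. Thus
$$\begin{aligned}\Pr[T^*\le t\mid\mathcal H_{t-1}]&\le\mathbb E\Big[\sum_{j\le\min(t,T^*)}\frac{\Delta(o_j\mid\psi_{t-1})}{u_{t-1}}\ \Big|\ \mathcal H_{t-1}\Big]\\&\le\frac1{(1-\delta)\delta\theta}\,\mathbb E\Big[\sum_{j\le\min(t,T^*)}N_t(o_j)\ \Big|\ \mathcal H_{t-1}\Big].\end{aligned}$$
The first inequality is Lemma 1(a). The second uses (2) and the lower bound in (7).

The event $T\ge t$ is determined by $\mathcal H_{t-1}$, and at least $T-T^*$ integers $t$ satisfy $T^*\le t\le T$. Summing over the rounds gives
$$\mathbb E[T]-\mathbb E[T^*]\le\frac1{(1-\delta)\delta\theta}\,\mathbb E\Big[\sum_{j\le\min(T,T^*)}\ \sum_{t=j}^TN_t(o_j)\Big].\tag{8}$$

The scores may be correlated with $T^*$, so we split each remaining score into a fixed part and an excess. Let
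$$A=1+\delta\ln Q+2\ln(1/\delta),\qquad D_j=\max\{0,\,Y_{\ge j}-(\theta+1)A\}.$$
By Lemma 5, the inner sum in (8) is at most
$$(1+\delta)^2(\theta+1)A+\frac{5L}{\delta^2}+(1+\delta)^2D_j.$$
We sum the first two terms over $j\le T^*$ and the last over $j\le T$. Integrating the tail in Lemma 6 gives $\mathbb E[D_j\mathbf 1_{T\ge j}]\le(\theta+1)\delta^2\Pr[T\ge j]$. Hence
$$\mathbb E\Big[\sum_{j\le T}D_j\Big]\le(\theta+1)\delta^2\,\mathbb E[T].$$

Since $\delta\le1/20$, the choice of $\theta$ ensures
$$\beta:=\frac{(1+\delta)^2(\theta+1)}{(1-\delta)\theta}\le\frac{(1+\delta)^3}{1-\delta}\le1+5\delta,\qquad\frac{5L}{(1-\delta)\delta^3\theta}\le6(1+\delta\ln Q).$$
Substituting into (8),
$$(1-\beta\delta)\,\mathbb E[T]\le\Big(1+\frac{\beta A}\delta+6(1+\delta\ln Q)\Big)\mathbb E[T^*].$$
After division by $1-\beta\delta$, the coefficient of $\ln Q$ is at most
$$\frac{1+11\delta}{1-1.25\delta}\le1+14\delta\le1+\epsilon.$$
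The remaining terms are $O(\delta^{-1}\log\delta^{-1})$. $\square$

*Remark:* Theorem 2 also applies to active learning. Take $N\ge2$ equally likely hypotheses, separated by $n$ binary tests. The number of eliminated hypotheses is adaptive submodular (Golovin and Krause 2011), with $Q=N-1$. Here $\Delta(e\mid\psi)/u$ is the probability that two distinct random surviving hypotheses disagree on $e$. A cover sampler draws such a pair with probability $\delta$ and returns the tests on which it disagrees, and otherwise returns $\emptyset$. The ratio $(1+\epsilon)\ln N+O_\epsilon(1)$ therefore needs only $O(1+\epsilon^{-3}\log n/\log N)$ sampled pairs per test performed, in expectation.

## 5. Near-Linear-Time Policies for Viral Marketing

Let $G$ be a directed graph with vertex set $E$ and $m$ arcs. In the independent cascade model (Kempe et al. 2003), each arc is live independently with a given probability. A seed activates every vertex it reaches along live arcs. Under full-adoption feedback, its state records the status of every arc leaving those vertices.

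In *adaptive influence maximization*, $f$ is the number of active vertices and $k$ seeds are allowed. In *adaptive seed minimization*, $f$ is that number truncated at a target $Q\in[n]$. We measure time in the unit-cost model with real arithmetic and uniform random numbers.

**Theorem 3.** *In the independent cascade model with full-adoption feedback:*

*(a) Adaptive influence maximization has a $(1-1/\mathrm e-\epsilon)$-approximate policy with expected total time $O\big(\epsilon^{-2}(m+n)\log\frac{2n}k+n\log n\big)$.*

*(b) Adaptive seed minimization has a $\big((1+\epsilon)\ln Q+O(\frac1\epsilon\log\frac2\epsilon)\big)$-approximate policy with expected total time $O(\epsilon^{-3}(m+n)\log n)$.*

*Proof:* Let $U$ be the set of inactive vertices under $\psi$. Given $\psi$, no live arc enters $U$ from outside, and the arcs with tails in $U$ keep their original independent distributions. Let $X_v$ be the number of vertices that $v$ reaches in a random realization of $G[U]$, with $X_v=0$ for $v\notin U$.

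*Hypotheses of Theorems 1 and 2.* The marginal utility of $v$ is $\mathbb E[X_v]$ in (a) and $\mathbb E[\min(X_v,u)]$ in (b). Both are nonnegative and do not increase as $U$ and $u$ shrink.

The utility in (a) is also fully adaptive submodular; see S. Tang and Yuan (2022) for a closely related statement. Indeed, let $\psi\subseteq\psi'$ have inactive sets $U\supseteq U'$, and let $\pi$ be any policy used under $\psi'$. Under $\psi$, select the seeds that $\pi$ requests. Give $\pi$ feedback built from $\psi'$ and the true statuses of the arcs leaving the vertices that its seeds reach within $G[U']$. These statuses are observed and have the correct distribution. Every vertex gained in this emulation is gained in reality, which proves Definition 2.

*Samplers.* Set $c_v=1+\mathrm{indeg}(v)$, so that $C=m+n$. Given roots in $U$, let $R$ be the set of vertices that reach a root in a fresh realization of $G[U]$. A backward search that flips each arc when it is first examined finds $R$ in time $O(1+\sum_{v\in R}c_v)$.

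For (a), choose one root uniformly from $E$, and return $\emptyset$ if it is active. Then $\Pr[v\in R]=\mathbb E[X_v]/n$ (Borgs et al. 2014). This is a marginal sampler with $M=n$.

For (b), make each vertex of $U$ a root independently with probability $\delta/u$. This is a sparser version of the multi-root sets of J. Tang et al. (2019). Keeping $U$ in an array and using geometric skips lists the roots in time proportional to one plus their number. Now
$$\Pr[v\in R]=\mathbb E\big[1-(1-\delta/u)^{X_v}\big].$$
Put $t=\min(X_v,u)/u$, so that $u(v)/u$ is distributed as $1-t$. The lower bound in (7) follows from
$$1-(1-\delta/u)^{X_v}\ge1-\mathrm e^{-\delta t}\ge(1-\delta)\delta t.$$
For the upper bound we need $(1-\delta/u)^{X_v}\ge(1-t)^\delta$. If $X_v\ge u$, the right side is zero. Otherwise, Bernoulli's inequality gives $(1-\delta/u)^{X_v}\ge1-\delta t\ge(1-t)^\delta$.

*Drawing items.* Maintain a list that starts with the pairs $(v,q_v)$, together with its prefix sums. Whenever $w_v$ increases, append $v$ and the increment. An update takes constant time, and a reset is paid for by the entries it erases.

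A binary search for a uniform point of $[0,W]$ draws an item in proportion to its weight. To implement $\mathrm{Propose}(t)$, choose $i\in[t]$ uniformly in advance and make one such draw just before sample $i$. The list has $O(n^2t)$ entries, so the draw takes $O(\log n+\log t)$ time. We charge the term $\log t$ to the $t$ samples of the call.

*Total time.* In (a), $\mathrm{OPT}\ge k$. Theorem 1 then gives, in expectation, $O(\epsilon^{-2}n\Lambda)$ samples, volume $O(\epsilon^{-2}(m+n)\Lambda)$, and $O(\Lambda)$ trials. Apart from its samples, each trial and the true run take $O(m+n+k\log n)$ time, since a vertex is activated at most once. As $k\Lambda=O(n)$, part (a) follows.

In (b), there is one run with at most $n$ draws, and $Q\le n$. Part (b) follows from Theorem 2. $\square$

*Remark:* Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, neither leading constant can be improved in polynomial time, even if every arc is live. For (a), this follows from the hardness of maximum coverage (Feige 1998, Kempe et al. 2003). For (b), take a set cover instance with $N$ elements. Create a vertex for each set and $r$ vertices for each element, add arcs from each set to the copies of its elements, and put $Q=rN$. Every set cover is a feasible seed set, and any $s$ feasible seeds yield a cover of size at most $(1+1/r)s$. For a large constant $r$, a ratio of $(1-\epsilon)\ln Q$ would contradict the NP-hardness of approximating set cover within $(1-\gamma)\ln N$ for every fixed $\gamma>0$ (Dinur and Steurer 2014).

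## 6. Conclusion

We have shown that the greedy guarantees for adaptive submodular maximization and cover can be obtained without estimating any marginal utility, by sharing one weight vector among the selections. For viral marketing, this gives asymptotically optimal ratios in time within a logarithmic factor of the input size, for fixed $\epsilon$.

Our time analysis uses the fact that every item can be selected at unit cost, so that any item which makes samples expensive is also useful to the policy. This fails under knapsack and partition matroid constraints, which our results do not cover.

## Appendix

*Proof of Lemma 1:* For (a), run $\pi$ after observing $\psi$. When it is about to select $e$, the combined observation $\psi'\supseteq\psi$ determines that choice. The step therefore adds $\Delta(e\mid\psi')\le\Delta(e\mid\psi)$ in conditional expectation. Summing over the steps proves (a).

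For (b), average (a) over the history of $\pi'$. The left side of (a) becomes
$$\mathbb E[f(E(\pi',\Phi)\cup E(\pi,\Phi),\Phi)]-f_{avg}(\pi').$$
The same union is obtained by running $\pi$ first and $\pi'$ second. By adaptive monotonicity, its expected utility is at least $f_{avg}(\pi)$. $\square$

*Proof of Lemma 2:* A sample of score $y$ multiplies $W$ by $1+\eta y\le\mathrm e^{\eta y}$, and initially $W=1$. This proves (a).

Since $q_e\ge1/(2n)$, the inequality of arithmetic and geometric means gives
$$W\ge\frac1{2n}\sum_{e\in S}(1+\eta)^{N_e}\ge\frac{|S|}{2n}(1+\eta)^{\frac1{|S|}\sum_{e\in S}N_e}.$$
This proves (b).

Finally, Jensen's inequality and $\ln(1+\eta)\ge\eta\ln2$ give
$$\ln W=\ln\sum_eq_e(1+\eta)^{N_e}\ge\ln(1+\eta)\sum_eq_eN_e\ge\frac{\eta\ln2}{2C}\sum_ec_eN_e.$$
Together with (a) and $2/\ln2<3$, this proves (c). $\square$

*Proof of Proposition 1:* Let $\ell=\lfloor n/k\rfloor$ and $M=n$, and give every item a single possible state. Split $E$ into blocks $B_1,\dots,B_\ell$ of size $k$ and one leftover block. In instance $0$, every item has value $1/2$. In instance $i\in[\ell]$, the items of $B_i$ have value $1$ instead. The sampler includes each block as a whole, independently, with probability equal to its item value divided by $n$.

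Let $S$ be the selected set. For some $i\in[\ell]$, the expectation of $|S\cap B_i|/k$ under instance $0$ is at most $1/\ell$. Under instance $i$, ratio $3/5$ forces this expectation to be at least $1/5$. End the run by tossing a coin with bias $|S\cap B_i|/k$. By the data processing inequality, the relative entropy of the run under instance $i$ with respect to instance $0$ is at least $\frac15\ln\ell-\ln2$.

One sample contributes the relative entropy between Bernoulli variables with means $1/n$ and $1/(2n)$, which is at most $1/n$. By the chain rule, the expected number of samples under instance $i$ is at least $n(\frac15\ln\ell-\ln2)$. Each sample has expected volume at least $1/2$, and Wald's identity completes the proof. $\square$
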